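\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\AV}{\mathcal A_v}
\newcommand{\G}{\mathcal G}
\newcommand{\UM}{\mathsf U}
\newcommand{\D}{\mathsf D}
\newcommand{\F}{\mathsf F}
\newcommand{\T}{\mathsf T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Law}{\mathcal L}

\title{Resolved Mode Profiles: The Local Sample Exponent for Attaining and
Estimating the Flow Matching Floor on Bounded High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flow matching loss at time $t$ is the sum of a Bayes floor and a reducible
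error. We determine the sample exponent for removing the reducible error, and
for estimating the floor, near an arbitrary sequence of distributions supported
in balls of radius $O(\sqrt d)$ in $\R^d$. Errors are measured per coordinate
on a fixed window $[t_0,t_1]\subset(0,1)$, with $N=e^{\rho d}$ samples and
$d\to\infty$. Both tasks have the same local minimax threshold
$\rho=\G(t_0)$, where $\G(t)$ is the growth exponent of the number of mixture
components that can be told apart at time $t$. Above the threshold, one
estimator that knows only the support radius solves both tasks on a small
$W_\infty$ neighborhood of the distribution. Below it, no estimator solves
either task uniformly on any such neighborhood, even if it is told the center.
We assume no smoothness, manifold or mixture model. The proof rests on a
structure theorem. At a fixed noise level, every bounded distribution splits
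into cells whose label is nearly determined by the noisy sample and whose noised
laws are close to Lipschitz images of a Gaussian, with a Lipschitz constant
independent of $d$. The results are statistical, and the estimator is not
computationally efficient.
\end{abstract}

\section{Introduction}

A large flow matching loss at some interpolation time can have two causes. The
noisy sample may leave the velocity undetermined, or the training set may be too
small. Mei et al.~\cite{mei} separate these by writing the loss as
$L_N(t)=\AV(t)+R(t;N)$, where the velocity ambiguity profile $\AV(t)$ is the
Bayes floor. They identify the scale $K\AV(t)/N$ for $R$ in a benchmark with
$K$ separated Gaussian components and known labels. For real data there is no
given $K$, there are no labels, and the floor is unknown.

We study the question behind their diagnostic: \emph{for a given data
distribution, at which times do $N$ samples suffice to reach the floor, and at
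which times do they suffice to find out where it is?} On the exponential scale,
and in the local minimax sense, the mixture picture turns out to be exact for all
bounded high-dimensional data. Each distribution has its own number of modes at
time $t$, and that number answers both questions.

\paragraph{Resolved modes as time-resolved sample complexity.}
Let $a\sim P$ in $\R^d$ and $x_t=(1-t)a+t\varepsilon$, with $\varepsilon$
standard Gaussian. Write $P$ as a mixture $\sum_j\pi_jP_j$ in any way, with
label $J$. Call component $j$ \emph{resolved} at time $t$ if
\begin{equation}\label{eq:equiv}
 e_j(t):=\E\Bigl[\log\frac1{\Pr(J=j\mid x_t)}\Bigm|J=j\Bigr]
\end{equation}
is small compared with $d$. The \emph{resolved mode profile} $\G(t)$ is, roughly,
the largest $\rho$ for which a nonvanishing part of $P$ can be split into
resolved components of weight less than $e^{-\rho d}$.

\paragraph{Main results.}
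Throughout, $\|a\|\le B\sqrt d$, errors are per coordinate, and time ranges over a
fixed window $[t_0,t_1]\subset(0,1)$. Theorem~\ref{thm:main} shows that
$\G(t_0)$ is the local minimax sample exponent for learning the velocity and also
for estimating the floor. It is natural that resolved components absent from the
training set cause error. The main difficulty is to show that nothing else does.
A distribution without resolved modes can still have full dimension, an
irregular density and arbitrary dependence between coordinates. We prove that its
Bayes velocity can nevertheless be learned from $e^{o(d)}$ samples.

\paragraph{Contributions.}
In the setting above, we prove the following.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{A threshold for each distribution.} The local sample exponent for
 reaching the floor is $\G(t_0)$. The upper bound uses no labels, and the lower
 bound covers all estimators that see clean data in the ambient space.
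\item \textbf{The same threshold for the floor.} Estimating $\AV$ with vanishing
 error has the same local exponent as learning a field that attains it.
\item \textbf{Finite-sample bounds.} For large $d$ and fixed tolerances,
 $K\operatorname{poly}(d)$ samples bound both errors by the mass of resolved
 components lighter than $1/K$, up to a constant factor and a small additive
 term. This mass also gives local lower bounds
 (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item \textbf{A structure theorem.} At a fixed noise level, every bounded
 distribution is approximately a resolved mixture of Lipschitz images of a
 Gaussian (Theorem~\ref{thm:structure}).
\end{enumerate}

\section{Preliminaries}

\subsection{Flow Matching}

Let $\mathcal P_B$ be the set of laws on $\R^d$ supported in
$\{\|a\|\le B\sqrt d\}$. Flow matching~\cite{lipman,liu} regresses
$u_t=\varepsilon-a=(x_t-a)/t$ on $x_t$, where $\varepsilon$ is independent of $a$.
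The Bayes velocity is $v^*(x_t,t)=\E[u_t\mid x_t]$. Put
\[
 \theta_t=\frac{1-t}{t},\qquad Y_\theta=\theta a+\varepsilon,\qquad
 \mmse_P(\theta)=\E\|a-\E[a\mid Y_\theta]\|^2 .
\]
Then $x_t=tY_{\theta_t}$ and $\AV(t)=\mmse_P(\theta_t)/t^2$. A denoiser
$\hat a$ gives the velocity $(x_t-\hat a)/t$, with loss $\E\|\hat a-a\|^2/t^2$.
Since $d\theta_t=-dt/t^2$, integrating velocity loss in $t$ is the same as
integrating denoising loss in $\theta$.

Logarithms are natural. We write $\gamma$ for the standard Gaussian law on
$\R^d$, $\gamma_n$ for that on $\R^n$, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$.

\subsection{Local Minimax Risks}

Fix $0<t_0<t_1<1$. From $N$ independent samples of $P$, an estimator returns a
field $\hat v$ or a profile $\widehat{\mathcal A}$. Their risks are
\[
 \mathsf R(\hat v,P)=\frac1d\int_{t_0}^{t_1}\!\E\|\hat v(x_t,t)-v^*(x_t,t)\|^2dt,
 \qquad
 \mathsf E(\widehat{\mathcal A},P)=\frac1d\int_{t_0}^{t_1}\!
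 \E|\widehat{\mathcal A}(t)-\AV(t)|\,dt .
\]
The first is the integral of $R(t;N)/d$. No lower bound can hold at a single
$P$, because an estimator can have $P$ built in. We therefore use the
neighborhoods
$\mathcal B_\delta(P)=\{Q:W_\infty(P,Q)\le\delta\sqrt d\}$, in which each data
point may move by at most $\delta$ per coordinate in root mean square. Define
\[
 \mathsf R^*_{N,\delta}(P)=\inf_{\hat v}\sup_{Q\in\mathcal B_\delta(P)}\mathsf R(\hat v,Q),
 \qquad
 \mathsf E^*_{N,\delta}(P)=\inf_{\widehat{\mathcal A}}\sup_{Q\in\mathcal B_\delta(P)}
 \mathsf E(\widehat{\mathcal A},Q).
\]
The estimators in these infima may depend on $P$.

\section{Resolved Mode Profile}

\subsection{Definition and Interpretation}

\begin{definition}[Resolved mode profile]\label{def:G}
For $K\ge1$ and $\eta>0$, the \emph{light resolved mass} is
\[
 \UM_P(t;K,\eta)=\sup\sum_j\pi_j\,\mathbf 1\{\pi_j<1/K,\ e_j(t)\le\eta d\},
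\]
where the supremum is over countable mixtures $P=\sum_j\pi_jP_j$ and $e_j$ is
given by~\eqref{eq:equiv}. For a sequence $P_d\in\mathcal P_B$ of laws on $\R^d$,
\[
 \G_\eta(t)=\inf\bigl\{\rho>0:\UM_{P_d}(t;e^{\rho d},\eta)\to0\bigr\},
 \qquad \G(t)=\lim_{\eta\downarrow0}\G_\eta(t).
\]
\end{definition}

The mass $\UM$ is nonincreasing in $K$ and nondecreasing in $\eta$, so the limit
exists. Components lighter than $1/K$ tend to be absent from a sample much
smaller than $K$. Thus $\UM$ is a missing mass in the sense of Good~\cite{good},
maximized over the classifications that survive the noise. Note that
$\sum_j\pi_je_j(t)=H(J\mid x_t)$.

\begin{proposition}[Monotonicity and stability]\label{prop:basic}
For $t\in(0,1)$, the profile $\G(t)$ is nonincreasing and at most
$2\theta_t^2B^2$. There is $C=C(B,t)$ such that, for $P\in\mathcal P_B$,
$\delta\le1$ and $Q\in\mathcal B_\delta(P)$,
\[
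 \UM_Q(t;K,\eta)\le\UM_P(t;K,\eta+C\delta).
\]
\end{proposition}

\subsection{Analytic Example: Mixtures of Log-Sobolev Components}

\begin{proposition}[The profile counts components]\label{prop:example}
Let $P_d\in\mathcal P_B$ be a mixture of $M_d$ laws that satisfy a logarithmic
Sobolev inequality with a common constant independent of $d$. Then
$\G(t)\le\limsup_d d^{-1}\log M_d$ for all $t\in(0,1)$. Equality holds at $t$ if
the weights are equal and the component label has conditional entropy $o(d)$ given
$x_t$.
\end{proposition}

For a balanced separated mixture, $\G$ is therefore the exponent of the number of
components, which is the factor $K$ in~\cite{mei}. It can be far smaller than the
information in the noisy sample. The uniform law on $[-1,1]^d$ has
$\G\equiv0$, while $I(a;x_t)$ is of order $d$ at every $t\in(0,1)$. Both
propositions are proved in Appendix~\ref{app:basic}.

\section{Main Theoretical Results}

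\subsection{The Local Sample Exponent}

\begin{theorem}[Common threshold for the velocity and the floor]\label{thm:main}
Fix $B>0$ and $0<t_0<t_1<1$. Let $P_d\in\mathcal P_B$ be any sequence, and let
$N=\lceil e^{\rho d}\rceil$ with $\rho>0$.
\begin{enumerate}[(a)]
\item \textbf{Above the threshold.} If $\rho>\G(t_0)$, then for all sufficiently
 small $\delta>0$,
 \[
  \mathsf R^*_{N,\delta}(P_d)\to0\qquad\text{and}\qquad\mathsf E^*_{N,\delta}(P_d)\to0 .
 \]
 Both limits are attained by estimators that depend only on $B,t_0,t_1$ and the
 samples.
\item \textbf{Below the threshold.} If $\rho<\G(t_0)$, then for every $\delta>0$,
 \[
  \limsup_d\mathsf R^*_{N,\delta}(P_d)>0\qquad\text{and}\qquad
  \limsup_d\mathsf E^*_{N,\delta}(P_d)>0 .
 \]
\end{enumerate}
\end{theorem}

Since $\G$ is nonincreasing, a larger sample extends the ambiguity-limited region
from the noise endpoint toward the data endpoint. The theorem also bears on the
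large-budget reference profile of~\cite{mei}. Estimating the floor by fitting a
good model may look wasteful, since only one function of $t$ is wanted. At
vanishing error, no other method has a smaller local exponent.

\subsection{A Blind Upper Bound}

\begin{theorem}[Missing-mass bound]\label{thm:upper}
Fix $B>0$, $0<t_0<t_1<1$ and $\alpha,\eta>0$. There are $C$ and $d_0$, depending
only on these numbers, with the following property. For all integers $d\ge d_0$,
$K\ge1$ and $N\ge Kd^C$, there are estimators $\hat v$ and
$\widehat{\mathcal A}$ such that every $P\in\mathcal P_B$ satisfies
\[
 \max\{\mathsf R(\hat v,P),\ \mathsf E(\widehat{\mathcal A},P)\}
 \le\frac{4B^2}{t_0}\,\UM_P(t_0;K,\eta)+\alpha .
\]
\end{theorem}

The field $\hat v$ minimizes the empirical flow matching loss over a finite
class. The class consists of the clipped velocity fields of mixtures of $2K$
polynomial images of a Gaussian, of bounded degree. The estimate
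$\widehat{\mathcal A}$ is the training loss of $\hat v$. The proof is in
Appendix~\ref{app:upper}.

\subsection{Local Lower Bounds}

\begin{theorem}[Light resolved components cause error]\label{thm:lower}
Fix $B>0$, $0<t_0<t_1<1$ and an integer $k\ge1$. There are $c,C>0$, depending only
on these numbers, such that for all $d$, $P\in\mathcal P_B$, $K\ge1$ and
$0<\delta\le c$,
\begin{align*}
 \mathsf R^*_{N,\delta}(P)&\ge c\delta^3\,\UM_P(t_0;K,c\delta^3)-C/d
 &&\text{if }N\le K/2,\\
 \mathsf E^*_{N,\delta}(P)&\ge c\delta^3\,\UM_P(t_0;K,c\delta^3)-C/d-C/\sqrt K
 &&\text{if }N\le\tfrac12K^{k/(k+1)} .
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Choose $\eta>0$ and $\rho'$ with $\G_{2\eta}(t_0)<\rho'<\rho$. For small
$\delta$, Proposition~\ref{prop:basic} gives
\[
 \sup_{Q\in\mathcal B_\delta(P_d)}\UM_Q(t_0;e^{\rho'd},\eta)
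 \le\UM_{P_d}(t_0;e^{\rho'd},2\eta)\to0 .
\]
Apply Theorem~\ref{thm:upper} with radius $B+1$ and with tolerances
$\alpha_d,\eta_d\to0$. Let them decrease so slowly that $d\ge d_0$ and the
exponent $C_d$ satisfies $C_d\log d=o(d)$. Take $K=\lfloor N/d^{C_d}\rfloor$.
Eventually $K\ge e^{\rho'd}$ and $\eta_d\le\eta$, so both risks vanish uniformly
on the neighborhood. These choices do not depend on $P_d$.

(b) Choose $\rho'<\G(t_0)$ and $k$ with $\rho<\rho'k/(k+1)$. The risks increase
with $\delta$, so assume $\delta\le c$. Since $\G_{c\delta^3}(t_0)>\rho'$, the mass
$\UM_{P_d}(t_0;e^{\rho'd},c\delta^3)$ does not tend to zero. Apply
Theorem~\ref{thm:lower} with $K=e^{\rho'd}$.
\end{proof}

\subsection{The Structure of Noised Distributions}

Theorem~\ref{thm:upper} follows from a statement that involves no samples.

\begin{theorem}[Resolved mixtures of Lipschitz images]\label{thm:structure}
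Fix $B>0$, $t\in(0,1)$ and $\beta>0$. There are $m,\Lambda,d_0$, depending only on
these numbers, with the following property. For all $d\ge d_0$ and
$P\in\mathcal P_B$, there are a countably valued label $J=J(a)$ and
$\Lambda$-Lipschitz maps $g_j:\R^{md}\to\R^d$ such that
\[
 H(J\mid x_t)\le\beta d,\qquad
 \sum_j\Pr(J=j)\,W_2^2\bigl(\Law(x_t\mid J=j),\,(g_j)_\#\gamma_{md}\bigr)\le\beta d .
\]
\end{theorem}

A constant label satisfies the first inequality, and a partition into tiny cells
satisfies the second. The content is that one partition satisfies both.

The proof in Appendix~\ref{app:structure} has three parts. We first replace the
noised law by a nearby law that has a Lipschitz score and dissipates entropy
at essentially no higher rate. We then repeatedly noise and denoise a sample of
this surrogate. Given the starting point, the result is close to a Lipschitz
function of Gaussian noise. Finally, we stop at a step where the chain loses
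almost no information about its starting point. The remaining information is
stable under noise, and the Gaussian logarithmic Sobolev inequality turns it into
a resolved label of the clean data.

\section{Related Work}

\paragraph{Floors and their estimation.}
The question and the loss decomposition come from~\cite{mei}. The floor is a
reparametrized MMSE curve~\cite{gsv}. It is studied for diffusion models
in~\cite{raju} and estimated empirically in~\cite{xu}. In linear regression the
best attainable loss can be estimated from far fewer samples than are needed to
attain it~\cite{kong}. Theorem~\ref{thm:main} excludes a corresponding gain in the
local exponent for flow matching. Our lower bound for the floor uses the moment
matching method developed for support size and entropy~\cite{rrss,wuyang}.

\paragraph{Statistical theory and memorization.}
General rates for scores and flows degrade with the ambient or intrinsic
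dimension~\cite{oko,wwy,cbb}. Better bounds are known for special families, such
as Gaussian mixtures~\cite{gkl}, and learning a distribution can be much easier
than learning its score~\cite{easier}. The empirical score collapses onto the
training set when the information in the noisy sample exceeds
$\log N$~\cite{biroli,hunt}. That criterion concerns particular estimators, and the
example after Proposition~\ref{prop:example} shows that it can exceed the local
minimax threshold by order $d$. Isoperimetry governs the efficiency of score
matching within a model class~\cite{khr}, and the number of slow modes governs
sampling from data-based initialization when a score is supplied~\cite{klv}. Here
neither a model class nor a score is supplied. We know of no earlier work that
identifies the local exponent for arbitrary bounded distributions.

\paragraph{Decompositions and tools.}
The profile $\G$ is an approximate form of G\'acs--K\"orner common
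information~\cite{gk}. Theorem~\ref{thm:structure} is closest in spirit to
Austin's decomposition into concentrated measures~\cite{austin} and to the
Gaussian mixture approximations of Eldan, Lehec and Shenfeld~\cite{els}. Our
decomposition has a label that can be read through the noise, and its pieces lie in
a class of polynomial metric entropy. The entropy bound uses Hermite truncation;
see~\cite{bk} for Lipschitz functions under more general measures. The surrogate
is the optimizer of a restricted Donsker--Varadhan formula, as in~\cite{birrell}.
The chain is the proximal sampler~\cite{lst,ccsw}, and stopping at small
dissipation is the idea behind stationarity guarantees for
sampling~\cite{bcesz}. The passage to a discrete label uses~\cite{lieg}.

\section{Conclusion}

For bounded high-dimensional data, the number of resolved modes sets the local
sample exponent of flow matching on every interior time window. With a larger
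exponent, a blind estimator reaches the floor and reports its value. With a
smaller one, neither task can be solved uniformly near the distribution.

\paragraph{Limitations.}
Theorem~\ref{thm:main} fixes the sample size only up to a factor $e^{o(d)}$, and it
does not cover $\rho=\G(t_0)$. It concerns error per coordinate integrated over a
window, so it gives no rate in $N$ at fixed dimension. The constants $C$ and
$d_0$ in Theorem~\ref{thm:upper} are very large, and the estimator uses exhaustive
search. The lower bounds concern neighborhoods, so a learner that knows an exact
parametric family can do better within that family. We give no procedure for
estimating $\G$ from data.

\begin{thebibliography}{99}\small
\bibitem{mei} Y.~Mei, X.~Zhu, C.~Wang, C.~Xin, H.~Cao, J.~Wang, J.~Chen, G.~Wang.
Velocity ambiguity profiles: time-resolved Bayes-risk diagnostics for flow matching. arXiv:2610.30107, 2026.
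\bibitem{lipman} Y.~Lipman, R.~Chen, H.~Ben-Hamu, M.~Nickel, M.~Le. Flow matching for generative modeling. ICLR, 2023.
\bibitem{liu} X.~Liu, C.~Gong, Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. ICLR, 2023.
\bibitem{good} I.~J.~Good. The population frequencies of species and the estimation of population parameters. Biometrika, 1953.
\bibitem{gsv} D.~Guo, S.~Shamai, S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans.\ Inf.\ Theory, 2005.
\bibitem{raju} A.~Raju, K.~Zhang. The loss floor of denoising score matching: Fisher geometry from Schr\"odinger bridges. arXiv:2608.23916, 2026.
\bibitem{xu} Y.~Xu, S.~Luo, L.~Wang, D.~He, C.~Liu. Diagnosing and improving diffusion models by estimating the optimal loss value. Preprint, 2025.
\bibitem{kong} W.~Kong, G.~Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
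\bibitem{rrss} S.~Raskhodnikova, D.~Ron, A.~Shpilka, A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM J.\ Comput., 2009.
\bibitem{wuyang} Y.~Wu, P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans.\ Inf.\ Theory, 2016.
\bibitem{oko} K.~Oko, S.~Akiyama, T.~Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
\bibitem{wwy} A.~Wibisono, Y.~Wu, K.~Yang. Optimal score estimation via empirical Bayes smoothing. COLT, 2024.
\bibitem{cbb} S.~Chakraborty, Q.~Berthet, P.~Bartlett. Generalization bounds for flow-matching generative models for intrinsically low-dimensional data. arXiv:2610.02663, 2026.
\bibitem{gkl} K.~Gatmiry, J.~Kelner, H.~Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
\bibitem{easier} Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
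\bibitem{biroli} G.~Biroli, T.~Bonnaire, V.~de~Bortoli, M.~M\'ezard. Dynamical regimes of diffusion models. Nature Communications, 2024.
\bibitem{hunt} H.~Hunt, M.~Kamb, S.~Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041, 2026.
\bibitem{khr} F.~Koehler, A.~Heckett, A.~Risteski. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726, 2022.
\bibitem{klv} F.~Koehler, H.~Lee, T.-D.~Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. COLT, 2025.
\bibitem{gk} P.~G\'acs, J.~K\"orner. Common information is far less than mutual information. Problems of Control and Information Theory, 1973.
\bibitem{austin} T.~Austin. Measure concentration and the weak Pinsker property. Publ.\ Math.\ IH\'ES, 2018.
\bibitem{els} R.~Eldan, J.~Lehec, Y.~Shenfeld. Stability of the logarithmic Sobolev inequality via the F\"ollmer process. Ann.\ Inst.\ H.~Poincar\'e Probab.\ Statist., 2020.
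\bibitem{bk} P.~Bizeul, B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
\bibitem{birrell} J.~Birrell, P.~Dupuis, M.~Katsoulakis, Y.~Pantazis, L.~Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. JMLR, 2022.
\bibitem{lst} Y.~T.~Lee, R.~Shen, K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
\bibitem{ccsw} Y.~Chen, S.~Chewi, A.~Salim, A.~Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
\bibitem{bcesz} K.~Balasubramanian, S.~Chewi, M.~Erdogdu, A.~Salim, M.~Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.
\bibitem{lieg} C.~T.~Li, A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans.\ Inf.\ Theory, 2018.
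\bibitem{bgl} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{ov} F.~Otto, C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J.\ Funct.\ Anal., 2000.
\bibitem{verdu} S.~Verd\'u. Mismatched estimation and relative entropy. IEEE Trans.\ Inf.\ Theory, 2010.
\bibitem{ll} J.-M.~Lasry, P.-L.~Lions. A remark on regularization in Hilbert spaces. Israel J.\ Math., 1986.
\bibitem{dk} A.~Dalalyan, A.~Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. Stochastic Process.\ Appl., 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Appendix Roadmap.}
Appendix~\ref{app:basic} lists standard Gaussian inequalities and proves the two
propositions. Appendix~\ref{app:structure} proves the structure theorem.
Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds.
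Couplings of conditional laws are chosen measurably and joined by the gluing
lemma.

\section{Gaussian Facts and Basic Profile Proofs}\label{app:basic}

\subsection{Setup and Notation}

For a random vector $Y$ with finite second moment, let
$Y^r=e^{-r}Y+\sqrt{1-e^{-2r}}\,\zeta$, where $\zeta\sim\gamma$ is independent of
everything else. Write $\T_r$ for this Ornstein--Uhlenbeck kernel. For any random
variable $W$, put
\[
 \D(Y\mid W)=\E\,\KL(\Law(Y\mid W)\,\|\,\gamma),\qquad
 \F(Y\mid W)=\E\Bigl\|\nabla\log\frac{d\Law(Y\mid W)}{d\gamma}(Y)\Bigr\|^2 .
\]
We omit $W$ when it is constant, and apply $\D,\F$ to laws as well. Then
$\D(Y\mid W)=\D(Y)+I(W;Y)$. We use the following standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{De Bruijn's identity and monotonicity of Fisher
 information}~\cite{bgl}. For $0\le r<r'$ and $\D(Y^r\mid W)<\infty$,
 \[
  \F(Y^{r'}\mid W)\le\frac{\D(Y^r\mid W)-\D(Y^{r'}\mid W)}{r'-r}\le\F(Y^r\mid W).
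 \]
\item \emph{Tweedie's formula} gives
 $\F(Y^r\mid W)^{1/2}\le\|Y^r\|_{L^2}+\sqrt{d/(1-e^{-2r})}$.
\item \emph{The HWI inequality}~\cite{ov}, averaged over $W$, gives
 \[
  \D(Y\mid W)-\D(Y'\mid W)\le\F(Y\mid W)^{1/2}\,\|Y-Y'\|_{L^2}.
 \]
\item \emph{The Talagrand and logarithmic Sobolev inequalities}~\cite{bgl,ov}. In
 every dimension, $W_2^2(\mu,\gamma)\le2\D(\mu)\le\F(\mu)$.
\item \emph{Dissipation of relative entropy}~\cite{verdu} and convexity. For laws
 $\mu,\nu$ with finite second moments and $r>0$,
 \[
  \int_r^\infty\E_{\mu\T_{r'}}\Bigl\|\nabla\log\frac{d\mu\T_{r'}}{d\nu\T_{r'}}\Bigr\|^2dr'
  \le\KL(\mu\T_r\,\|\,\nu\T_r)\le\frac{W_2^2(\mu,\nu)}{4r}.
 \]
\item \emph{The I-MMSE identity}~\cite{gsv}. For a mixture with label $J$,
 \[
  \partial_\theta I(J;Y_\theta)=\theta\Bigl(\mmse_P(\theta)-\sum_j\pi_j\mmse_{P_j}(\theta)\Bigr).
 \]
\end{enumerate}
The logarithm of the density of $Y_\theta$ with respect to $\gamma$ is
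\begin{equation}\label{eq:f}
 f_P(y)=\log\E\exp\bigl(\theta\langle a,y\rangle-\theta^2\|a\|^2/2\bigr),
 \qquad\nabla f_P(y)=\theta\,\E[a\mid Y_\theta=y].
\end{equation}
It is $\theta B\sqrt d$-Lipschitz when $P\in\mathcal P_B$. If $Y$ has law
proportional to $e^\phi\gamma$ with $\|\nabla\phi\|\le M$, integration by parts
gives $\E\|Y\|^4\le M\E\|Y\|^3+(d+2)\E\|Y\|^2$. Hence
\begin{equation}\label{eq:moment}
 (\E\|Y\|^4)^{1/4}\le M+\sqrt{d+2}.
\end{equation}

We will twice use the following reduction. Given a mixture, keep finitely many
components with $\pi_j<1/K$ and $e_j(t)\le\eta d$, of total weight $u$. Number
them $j\ge1$ and merge all others into component $0$. The values $e_j$ for
$j\ge1$ do not change. Since $x\log(1/x)\le1$,
\begin{equation}\label{eq:merge}
 H(J\mid x_t)\le\eta ud+1 .
\end{equation}
The supremum of the weights $u$ obtained this way is $\UM_P(t;K,\eta)$.

\subsection{Proof of Proposition~\ref{prop:basic}}

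Put $\theta=\theta_t$. Bayes' rule gives
\[
 e_j(t)=\log(1/\pi_j)-\KL\bigl(\Law(Y_\theta\mid J=j)\,\|\,\Law(Y_\theta)\bigr).
\]
The divergence is nonincreasing in $t$ by data processing, and it is at most
$2\theta^2B^2d$ by convexity. This proves the claims about $\G$.

A $W_\infty$ coupling turns a mixture $Q=\sum\pi_jQ_j$ into a mixture
$P=\sum\pi_jP_j$ with $W_\infty(P_j,Q_j)\le\delta\sqrt d$. By~\eqref{eq:f},
\[
 |f_P(y)-f_Q(y')|\le\theta\delta\sqrt d\,\|y\|+\theta^2(B+1)\delta d
 +\theta(B+1)\sqrt d\,\|y-y'\|,
\]
and the same holds for each pair $P_j,Q_j$. The divergence above equals
$\E[f_{P_j}(Y_\theta)-f_P(Y_\theta)\mid J=j]$. With the same noise in both models,
the observations differ by at most $\theta\delta\sqrt d$. Each $e_j$ therefore
changes by at most $C\delta d$. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

Let $Z$ be the label of the given mixture, with weights $w_z$ and common
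log-Sobolev constant $c$. Take another mixture as in~\eqref{eq:merge}, with
$K=e^{\rho d}$, and draw $Z$ and $J$ independently given $a$. Adding Gaussian noise
of variance $s=\theta_t^{-2}$ contracts the divergence from each log-Sobolev
component by the factor $\kappa=c/(c+s)<1$~\cite{ccsw}. Thus
$I(J;x_t\mid Z)\le\kappa H(J\mid Z)$, and
\[
 (1-\kappa)H(J\mid Z)\le H(J\mid x_t,Z)\le\eta ud+1 .
\]
For $j\ge1$ we have $\Pr(J=j\mid Z=z)\le e^{-\rho d}/w_z$. Put
$u_z=\Pr(J\ne0,Z=z)\le w_z$. Then
\[
 H(J\mid Z)\ge u\rho d-\sum_zu_z\log(1/u_z)\ge u(\rho d-\log M_d)-1 .
\]
So $u=O(1/d)$ whenever $\rho>\limsup d^{-1}\log M_d+\eta/(1-\kappa)$. Let
$\eta\downarrow0$. For the equality case use $Z$ itself. By Markov's inequality,
components of total weight $1-o(1)$ have $e_z(t)\le\eta d$. \qed

\section{Proof of the Structure Theorem}\label{app:structure}

Put $\theta=\theta_t$ and $b=\max\{1,\theta B\}$. Since $x_t=tY_\theta$, it
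suffices to prove the theorem for $Y_\theta$. Let $p_r$ be the law of
$Y_{\theta e^{-r}}$, so that $p_r\T_h=p_{r+h}$. The symbol $C_b$ denotes constants
depending only on $b$.

\subsection{A Surrogate with a Lipschitz Score}

For $L\ge1$, let $\Phi$ be the set of $C^1$ functions with
$\|\nabla\phi\|\le2b\sqrt d$ and $L$-Lipschitz gradient. This set is convex and
is preserved by $\T_h$. Define
\[
 \D_\Phi(p)=\sup_{\phi\in\Phi}\bigl\{\E_p\phi-\log\E_\gamma e^\phi\bigr\}.
\]

\begin{lemma}[Smooth surrogate]\label{lem:surrogate}
Let $p=p_r$ with $r\ge0$. Then $0\le\D(p)-\D_\Phi(p)\le2b^2d/L$. The supremum is
attained at some $\phi$, and the law $\tilde p\propto e^\phi\gamma$ satisfies
\begin{align}
 W_2(p,\tilde p)&\le C_bL^{-1/3}\sqrt d,\label{eq:close}\\
 \D(\tilde p)-\D(\tilde p\T_h)&\le\D_\Phi(p)-\D_\Phi(p\T_h)\qquad\text{for all }h>0.
 \label{eq:dissip}
\end{align}
\end{lemma}

\begin{proof}
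We use Lasry--Lions regularization~\cite{ll}: every $M$-Lipschitz function is
within $M^2/L$, uniformly, of an $M$-Lipschitz function with $L$-Lipschitz
gradient. The latter is the inf-convolution with $L\|\cdot\|^2/4$ followed by the
sup-convolution with $L\|\cdot\|^2/2$.

Let $f=\log(dp/d\gamma)$, which is $b\sqrt d$-Lipschitz. The Donsker--Varadhan
formula gives $\D_\Phi\le\D$. Testing with the regularization of $f$ gives
$\D_\Phi(p)\ge\D(p)-2b^2d/L$. After normalizing $\phi(0)=0$, a maximizer exists by
Arzel\`a--Ascoli and dominated convergence. Differentiating along the segment from
$\phi$ to any $\psi\in\Phi$ gives
\begin{equation}\label{eq:kkt}
 \E_p\psi-\E_{\tilde p}\psi\le\E_p\phi-\E_{\tilde p}\phi
 =\D_\Phi(p)-\D(\tilde p)=:\Delta .
\end{equation}

Write $w=W_1(p,\tilde p)$. Since
$\D(\tilde p)\ge\E_{\tilde p}f\ge\D(p)-b\sqrt d\,w$, we have
$\Delta\le b\sqrt d\,w$. Now let $\psi$ be the regularization of $2b\sqrt d$ times
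a Kantorovich potential. Then~\eqref{eq:kkt} gives
$2b\sqrt d\,w-8b^2d/L\le\Delta$. Hence $w\le8b\sqrt d/L$. Apply
$\E X^2\le(\E X)^{2/3}(\E X^4)^{1/3}$ to the distance $X$ under an optimal $W_1$
coupling. With~\eqref{eq:moment}, this proves~\eqref{eq:close}.

Finally, apply~\eqref{eq:kkt} to $\T_h\psi\in\Phi$. This gives
\[
 \E_{p\T_h}\psi-\log\E_\gamma e^\psi
 \le\Delta+\E_{\tilde p\T_h}\psi-\log\E_\gamma e^\psi
 \le\Delta+\D(\tilde p\T_h).
\]
Taking the supremum over $\psi$ proves~\eqref{eq:dissip}.
\end{proof}

\subsection{Repeated Noising and Denoising}

\begin{lemma}[A starting point whose information is stable]\label{lem:chain}
Let $\tilde p\propto e^\phi\gamma$ with $\phi\in\Phi$, let $0<h\le1/(4L)$, and let
$\omega>0$. There are $m,\Lambda$ depending only on $b,h,\omega$, random vectors
$U\sim\tilde p$ and $W$, a vector $\xi\sim\gamma_{md}$ independent of $W$, and a map
$g(w,\xi)$ that is $\Lambda$-Lipschitz in $\xi$, such that $I(W;U)<\infty$ and
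\[
 I(W;U)-I(W;U^h)\le h\omega d,\qquad\|U-g(W,\xi)\|_{L^2}\le\sqrt{\omega d}.
\]
\end{lemma}

\begin{proof}
Let $\nu_v$ be the law of $U\sim\tilde p$ given $U^h=v$. Form the stationary Markov
chain $V_0,U_1,V_1,U_2,\dots$ with $V_0\sim\tilde p\T_h$, $U_{i+1}\sim\nu_{V_i}$
and $V_i=U_i^h$. Put $W=V_0$.

\textbf{Step 1: Choosing the step.}
By~\eqref{eq:moment} and the capacity of the Gaussian channel,
$I(W;U_1)\le C_{b,h}d$. Data processing gives
$I(W;U_i)\ge I(W;V_i)\ge I(W;U_{i+1})$. With $n=\lceil C_{b,h}/(h\omega)\rceil$,
some $i\le n$ therefore has $I(W;U_i)-I(W;V_i)\le h\omega d$. Take $U=U_i$.

\textbf{Step 2: One denoising step.}
Let $\sigma^2=1-e^{-2h}\le1/(2L)$. Then $\nu_v$ is the law of $e^{-h}v+\sigma z$,
where $z$ has density proportional to
$\exp(-\|z\|^2/2+\phi(e^{-h}v+\sigma z))$. The potential is $\frac12$-strongly
convex with $\frac32$-Lipschitz gradient, and $\|z\|_{L^2}\le C_b\sqrt d$
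by~\eqref{eq:moment}. For a step size $s\le1$, run the Langevin iteration
\[
 z_0=0,\qquad
 z_{l+1}=(1-s)z_l+s\sigma\nabla\phi(e^{-h}v+\sigma z_l)+\sqrt{2s}\,\zeta_l .
\]
By~\cite[Theorem~1]{dk},
$W_2(\Law(z_l),\Law(z))\le(1-s/2)^l\|z\|_{L^2}+5\sqrt{sd}$. Choose $s$ and $l$,
independently of $d$ and $v$, so that this is at most $2^{-n}\sqrt{\omega d}$. Put
$\Gamma(v,\zeta)=e^{-h}v+\sigma z_l$, where $\zeta=(\zeta_0,\dots,\zeta_{l-1})$.

The Lipschitz constants $\ell_l$ of $v\mapsto z_l$ satisfy
$\ell_{l+1}\le(1-s/2)\ell_l+s\sigma L$, so $\ell_l\le2\sigma L$. Hence $\Gamma$ is
$2$-Lipschitz in $v$. It is $\sqrt{2sl}$-Lipschitz in $\zeta$.

\textbf{Step 3: Composition.}
Start a second chain at $W$. Use $\Gamma$ for its denoising steps, and the same
Gaussian vectors as the first chain for its noising steps. Given the past, couple
each new input $\zeta$ with $U_{i'+1}$ so that $\zeta$ is standard Gaussian and
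$\Gamma(V_{i'},\zeta)$ is within $2^{-n}\sqrt{\omega d}$ of $U_{i'+1}$ in $L^2$.
Each round at most doubles the $L^2$ distance between the chains and adds this
error. After at most $n$ rounds the distance is at most $\sqrt{\omega d}$. Let
$\xi$ collect all the Gaussian inputs, padded to a fixed length $md$, and let $g$
be the second chain's counterpart of $U_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

Let $\omega\in(0,1)$ be small. The parameters are chosen in the order
$\omega,\tau,L,h,(m,\Lambda),d_0$. None depends on $P$ or $d$.

\textbf{Step 1: An interval of nearly constant Fisher information.}
The function $r\mapsto\F(p_r)$ is nonincreasing, with values in $[0,b^2d]$. Put
$\tau=\omega/(3\lceil1/\omega\rceil)$. By pigeonhole, some interval
$[r_0,r_0+3\tau]\subset[0,\omega]$ satisfies
\begin{equation}\label{eq:flat}
 \F(p_{r_0+3\tau})\ge F_0-\omega b^2d,\qquad F_0:=\F(p_{r_0}).
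\end{equation}

\textbf{Step 2: Choosing the surrogate.}
Take $L\ge2b^2/(\omega\tau)$, large enough also for Step 3. Take $h\le1/(4L)$ with
$\tau/h$ an integer. By Lemma~\ref{lem:surrogate} and (F1),
\[
 \D_\Phi(p_{r_0})-\D_\Phi(p_{r_0+\tau})\le\tau F_0+2b^2d/L\le\tau(F_0+\omega d).
\]
Split the left side into $\tau/h$ increments of length $h$. One of them, starting at
some $r_1\in[r_0,r_0+\tau)$, is at most $h(F_0+\omega d)$. Let $\tilde p$ be the
surrogate of $p_{r_1}$. By~\eqref{eq:dissip},
$\D(\tilde p)-\D(\tilde p\T_h)\le h(F_0+\omega d)$.

Take $U,W,\xi,g$ from Lemma~\ref{lem:chain}. Adding the information bound of that
lemma gives $\D(U\mid W)-\D(U^h\mid W)\le h(F_0+2\omega d)$. By (F1),
\begin{equation}\label{eq:FU}
 \F(U^r\mid W)\le F_0+2\omega d\qquad\text{for all }r\ge h .
\end{equation}

\textbf{Step 3: Returning to the true law.}
Couple $Y\sim p_{r_1}$ optimally with $U$, and evolve both with the same noise. Use
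(F3) in both directions, together with (F2), \eqref{eq:moment}
and~\eqref{eq:close}. For $r\in\{\tau,2\tau\}$ and $L$ large enough,
\[
 |\D(Y^r\mid W)-\D(U^r\mid W)|\le C_b\tau^{-1/2}L^{-1/3}d\le\omega\tau d .
\]
Put $Y'=Y^{2\tau}$. By (F1) and~\eqref{eq:FU},
\begin{align*}
 \tau\F(Y'\mid W)&\le\D(Y^\tau\mid W)-\D(Y^{2\tau}\mid W)\\
 &\le\D(U^\tau\mid W)-\D(U^{2\tau}\mid W)+2\omega\tau d
 \le\tau(F_0+4\omega d).
\end{align*}
The law of $Y'$ is $p_{r_2}$, where $r_2=r_1+2\tau\le r_0+3\tau$. Let $\ell_w$ be
the density of $\Law(Y'\mid W=w)$ with respect to $p_{r_2}$. The score of $Y'$ is
the expectation, given $Y'$, of its score conditional on $W$. Orthogonality
and~\eqref{eq:flat} therefore give
\begin{equation}\label{eq:relF}
 \E\|\nabla\log\ell_W(Y')\|^2=\F(Y'\mid W)-\F(Y')\le C_b\omega d .
\end{equation}
Since $\tau\le\omega$ and $L$ is large, we also have
$\|Y'-U\|_{L^2}\le C_b\sqrt{\omega d}$.

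\textbf{Step 4: Attaching $W$ to the clean data.}
Let $\theta'=\theta e^{-r_2}$. Given $Y'$, and independently of everything else,
draw $a$ from its posterior in the channel $Y_{\theta'}$. Then $a\sim P$, and
$W\to Y'\to a$ is a Markov chain. Given $(a,W)$, the vector $Y'$ has density
proportional to $\ell_W$ with respect to $\mathcal N(\theta'a,I)$. Apply (F4) to
this translated Gaussian and use~\eqref{eq:relF}. We obtain
$\varepsilon\sim\gamma$, independent of $(a,W)$, with
\[
 \|Y'-(\theta'a+\varepsilon)\|_{L^2}\le C_b\sqrt{\omega d}.
\]
Define $Y_{\theta'}$ and $Y_\theta$ with this $\varepsilon$. Since $r_2\le\omega$, the
triangle inequality gives
\begin{equation}\label{eq:lip}
 \|Y_\theta-g(W,\xi)\|_{L^2}\le C_b\sqrt{\omega d}.
\end{equation}
The vectors $Y'$ and $Y_{\theta'}$ have the same law. Data processing and (F3) give
\begin{align}
 I(W;a)-I(W;Y_\theta)&\le I(W;Y')-I(W;Y_{\theta'})\notag\\
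 &=\D(Y'\mid W)-\D(Y_{\theta'}\mid W)\le C_b\sqrt\omega\,d .\label{eq:common}
\end{align}
Also $I(W;a)\le\D(Y'\mid W)\le\F(Y'\mid W)/2\le C_bd$.

\textbf{Step 5: Passing to a partition.}
The strong functional representation lemma~\cite[Theorem~1]{lieg} applies to any
pair $(a,W)$ of finite mutual information $I$. It realizes $W$ as a function of
$(a,S)$, with $S$ independent of $a$ and, in bits,
$H(W\mid S)\le I+\log_2(I+1)+4$. In our setting this reads
$H(W\mid S)\le I(W;a)+\lambda_d$, where $\lambda_d=C_b\log(2d)$.

Join $S$ to our variables so that it is conditionally independent of
$(\varepsilon,\xi)$ given $(a,W)$. Then $\varepsilon$ is independent of $(a,S)$, so
$I(W;Y_\theta\mid S)=I(W,S;Y_\theta)\ge I(W;Y_\theta)$. By~\eqref{eq:common},
\[
 H(W\mid Y_\theta,S)\le C_b\sqrt\omega\,d+\lambda_d .
\]
Since $\xi$ is independent of $W$,
\[
 I(\xi;W,S)=I(\xi;S\mid W)\le I(a;S\mid W)=H(W\mid S)-I(W;a)\le\lambda_d .
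\]
Apply Talagrand's inequality to $\Law(\xi\mid W,S)$ and use~\eqref{eq:lip}. This gives
\[
 \E\,W_2^2\bigl(\Law(Y_\theta\mid W,S),\,g(W,\cdot)_\#\gamma_{md}\bigr)
 \le C_b\omega d+4\Lambda^2\lambda_d .
\]
Choose $\omega$ small, and then $d_0$ large, so that the entropy bound and the
transport bound sum to at most $\beta d$ for $d\ge d_0$. Some value $S=s$ does at
least as well as this average. Given $S=s$, the data still have law $P$, and $W$ is
a countably valued function of $a$. Take it as $J$, with $g_j=g(j,\cdot)$. \qed

\section{Proof of the Blind Upper Bound}\label{app:upper}

Write $\theta_0=\theta_{t_0}$ and $\theta_1=\theta_{t_1}$, so $\theta_1<\theta_0$.
Here $C_1$ denotes constants depending only on $B,t_0,t_1$. Let
$\beta\in(0,1)$. Apply Theorem~\ref{thm:structure} in the form proved above, for
$Y_{\theta_0}$. Put $\pi_j=\Pr(J=j)$ and $\mu_j=\Law(Y_{\theta_0}\mid J=j)$.

\textbf{Step 1: A finite set of pieces.}
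Each $\mu_j$ has second moment at most $C_1d$. Replace $g_j$ by zero whenever
$W_2(\mu_j,(g_j)_\#\gamma_{md})>\sqrt d$. This multiplies the transport error by at
most $C_1$ and ensures $\|g_j\|_{L^2}\le C_1\sqrt d$.

The Jacobian of $g_j$ has rank at most $d$, so its squared Hilbert--Schmidt norm is
at most $\Lambda^2d$. Truncating the Hermite expansion at degree
$n=\lceil\Lambda^2/\beta\rceil$ therefore has squared $L^2$ error at most
$\beta d$. Polynomial maps of this degree form a space of dimension at most
$d(md+1)^n$. Take a minimal $\sqrt{\beta d}$-net of its $L^2$ ball of radius
$C_1\sqrt d$, and let $\mathcal N$ be the set of resulting image laws. This set does
not depend on $P$. For large $d$ we have $\log|\mathcal N|\le d^{C'}$, with $C'$
independent of $d$. There are $\nu_j\in\mathcal N$ with
\begin{equation}\label{eq:net}
 \sum_j\pi_jW_2^2(\mu_j,\nu_j)\le C_1\beta d .
\end{equation}

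\textbf{Step 2: The model class.}
Let $\mathcal Q$ consist of the uniform mixtures of $2K$ elements of $\mathcal N$,
with repetition allowed. Then $\log|\mathcal Q|\le2Kd^{C'}$. For
$q\in\mathcal Q$ and $\theta=\theta_0e^{-r}$ with $r>0$, define
\[
 \hat a_{q,\theta}(y)=\Pi\Bigl(\frac1\theta\nabla\log\frac{dq\T_r}{d\gamma}(y)\Bigr),
 \qquad
 \ell_{q,\theta}(a)=\frac1d\,\E_\varepsilon\|\hat a_{q,\theta}(\theta a+\varepsilon)-a\|^2,
\]
where $\Pi$ projects onto the ball of radius $B\sqrt d$. Thus
$0\le\ell_{q,\theta}\le4B^2$.

\textbf{Step 3: Approximation.}
Call $j$ heavy if $\pi_j\ge1/K$. Let $w$ be the total heavy weight. Labels with
$e_j(t_0)>\eta d$ have weight at most $\beta/\eta$, so
\[
 1-w\le\UM_P(t_0;K,\eta)+\beta/\eta .
\]
Suppose $w>0$. Let $P'$ be the law of $a$ given that $J$ is heavy, and let $\mu$
be the corresponding law of $Y_{\theta_0}$. Form $q\in\mathcal Q$ by repeating each
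heavy $\nu_j$ exactly $\lceil K\pi_j\rceil\le2K\pi_j$ times and filling the remaining
places arbitrarily. Then $q\ge\frac12\sum_{j\text{ heavy}}\pi_j\nu_j$. Put
$r_*=\sqrt\beta$. Convexity, (F5) and~\eqref{eq:net} give
\[
 w\,\KL(\mu\T_{r_*}\|\,q\T_{r_*})\le w\log(2/w)+C_1\beta d/r_*\le1+C_1\sqrt\beta\,d .
\]
By~\eqref{eq:f}, the Bayes denoiser of $P'$ at $\theta=\theta_0e^{-r}$ is
$\theta^{-1}\nabla\log(d\mu\T_r/d\gamma)$. It takes values in the ball, so $\Pi$ does
not increase the distance to it. By (F5),
\[
 w\int_{\theta_1}^{\theta_0}\Bigl(\E_{P'}\ell_{q,\theta}-\frac{\mmse_{P'}(\theta)}d\Bigr)d\theta
 \le C_1\bigl(\sqrt\beta+1/d\bigr).
\]
Here the range $r\le r_*$ is bounded using $\ell_{q,\theta}\le4B^2$. Conditioning
reduces the MMSE, so $w\,\mmse_{P'}\le\mmse_P$. The remaining data have loss at most
$4B^2$, and $\theta_0-\theta_1\le1/t_0$. Therefore
\begin{equation}\label{eq:approx}
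 \min_{q\in\mathcal Q}\int_{\theta_1}^{\theta_0}
 \Bigl(\E_P\ell_{q,\theta}-\frac{\mmse_P(\theta)}d\Bigr)d\theta
 \le\frac{4B^2}{t_0}\UM_P(t_0;K,\eta)+C_1\Bigl(\frac\beta\eta+\sqrt\beta+\frac1d\Bigr).
\end{equation}
If $w=0$, this holds for every $q$.

\textbf{Step 4: Estimation.}
Let $\E_N$ denote the sample mean, and let $\hat q$ minimize
$\int_{\theta_1}^{\theta_0}\E_N\ell_{q,\theta}\,d\theta$ over $\mathcal Q$. For
$t\in(t_0,t_1]$, put
\[
 \hat v(x,t)=\frac{x-\hat a_{\hat q,\theta_t}(x/t)}t,\qquad
 \widehat{\mathcal A}(t)=\frac d{t^2}\,\E_N\ell_{\hat q,\theta_t}.
\]
If $N\ge Kd^{C'+1}$, Hoeffding's maximal inequality gives, for each $\theta$,
\[
 \E\max_{q\in\mathcal Q}|\E_N\ell_{q,\theta}-\E_P\ell_{q,\theta}|
 \le4B^2\sqrt{\log(2|\mathcal Q|)/(2N)}\le C_1/\sqrt d .
\]
So $\mathsf R(\hat v,P)$ exceeds the left side of~\eqref{eq:approx} by at most
$C_1/\sqrt d$. The population loss of $\hat v$ is at least $\AV(t)$ at every time,
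which gives $\mathsf E(\widehat{\mathcal A},P)\le\mathsf R(\hat v,P)+C_1/\sqrt d$.
Choose $\beta$ small in terms of $\alpha,\eta,C_1$, and then $d_0$ large. This
proves Theorem~\ref{thm:upper}. \qed

\section{Proof of the Local Lower Bounds}\label{app:lower}

Here $c_2,C_2>0$ denote constants depending only on $B,t_0,t_1,k$. Take a mixture
$P=\pi_0P_0+\sum_{j\ge1}\pi_jP_j$ as in~\eqref{eq:merge} at time $t_0$, with
$u=\sum_{j\ge1}\pi_j$. Put
\[
 \sigma=\delta/C_2,\qquad\lambda=e^\sigma\sqrt{1+\theta_0^2\sigma^2},\qquad
 \theta_-=\theta_0e^{-\sigma}.
\]
For $C_2$ large and $\delta$ small, we have $\theta_-\ge\theta_1$ and
$(\lambda-1)B+2\sigma\le\delta$.

\subsection{Random Perturbations and Their Floors}

Give each label $j$ a type $n_j\in\{1,\dots,k,\infty\}$, with $n_0=\infty$. A label
of finite type $n_j$ receives a pool of $n_j$ independent standard Gaussian
vectors. Let $\Xi$ collect the types and pools. To sample from $Q_\Xi$, first draw
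$(J,a)$ from the mixture. Choose $\zeta$ uniformly from the pool of $J$, or draw
a fresh $\zeta\sim\gamma$ if $n_J=\infty$. Output
\[
 a'=\lambda a+\sigma\bar\zeta,\qquad\bar\zeta=\zeta\,\mathbf 1\{\|\zeta\|\le2\sqrt d\}.
\]
Every $Q_\Xi$ lies in $\mathcal B_\delta(P)$. The types will be drawn independently
from a common distribution.

\textbf{Step 1: The labels remain resolved.}
Averaged over $\Xi$, the vector $\zeta$ is standard Gaussian and independent of
$(J,a)$. Without truncation, $\theta_-a'+\varepsilon$ would be a Gaussian observation
of $a$ with amplitude $\theta_-\lambda/\sqrt{1+\theta_-^2\sigma^2}\ge\theta_0$. When
truncation occurs, the amplitude is $\theta_-\lambda\ge\theta_0$. Conditioning on
whether truncation occurs, and using~\eqref{eq:merge}, gives
\[
 H(J\mid\theta_-a'+\varepsilon)\le\log2+2H(J\mid Y_{\theta_0})\le2\eta ud+3 .
\]
Further conditioning on $\Xi$ cannot increase this entropy. The index within the
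pool adds at most $\log k$. Define
\[
 \Psi(Q)=\frac1d\int_{\theta_-}^{\theta_0}\theta\,\mmse_Q(\theta)\,d\theta ,
\]
and let $\Psi^\circ(\Xi)$ be the same quantity for $Q_\Xi$ when the label and pool
index are revealed. By (F6),
\begin{equation}\label{eq:labelcost}
 \Psi(Q_\Xi)\ge\Psi^\circ(\Xi),\qquad
 \E[\Psi(Q_\Xi)-\Psi^\circ(\Xi)]\le2\eta u+C_2/d .
\end{equation}

\textbf{Step 2: An unknown shift raises the floor.}
For $a\sim P_j$, let $m_j^0(\theta)$ be the MMSE of $\lambda a$. Let
$m_j^\infty(\theta)$ be the MMSE of $\lambda a+\sigma\bar\zeta$ with $\zeta$ fresh. A
known shift does not change the MMSE, so
\begin{equation}\label{eq:psi}
 \Psi^\circ(\Xi)=\psi+\sum_{j\ge1}\pi_j\Delta_j\mathbf 1\{n_j=\infty\},\qquad
 \Delta_j=\frac1d\int_{\theta_-}^{\theta_0}\theta\,(m_j^\infty-m_j^0)\,d\theta ,
\end{equation}
where $\psi$ does not depend on $\Xi$ and $0\le\Delta_j\le C_2$.

Put $s=\theta^{-2}$ and $V=\lambda a+\sqrt s\,\varepsilon$. Let $\mathcal I$ denote
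Fisher information with respect to Lebesgue measure. Then
$m_j^0=sd-s^2\mathcal I(V)$, and the untruncated version of $m_j^\infty$ is
$sd-s^2\mathcal I(V+\sigma\zeta)$. The Stam and Cram\'er--Rao inequalities give
\[
 \frac1{\mathcal I(V+\sigma\zeta)}\ge\frac1{\mathcal I(V)}+\frac{\sigma^2}d,
 \qquad\mathcal I(V)\ge\frac d{\lambda^2B^2+s}.
\]
The untruncated gap is thus at least $c_2\sigma^2d$. The Bayes denoiser of the
truncated model has norm at most $C_2\sqrt d$, and truncation has probability at
most $e^{-d/2}$. Using this denoiser in the untruncated model adds at most $C_2$ to
its risk. Hence $m_j^\infty-m_j^0\ge c_2\sigma^2d-C_2$, and
\begin{equation}\label{eq:gap}
 \Delta_j\ge c_2\delta^3-C_2/d .
\end{equation}

\subsection{Learning the Velocity}

Let $n_j=1$ for all $j\ge1$, and let $N\le K/2$. Reveal the training labels and the
test label to the estimator. A label $j\ge1$ is absent from the training set with
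probability at least $1-N\pi_j\ge1/2$. Its shift is then independent of the training
data, so the denoising risk on that label is at least $m_j^\infty$. Otherwise the
risk is at least $m_j^0$. On label $0$ it is at least $m_0^\infty$.

Integrated against $d^{-1}\theta\,d\theta$ on $[\theta_-,\theta_0]$, the average risk is
therefore at least $\psi+\frac12\sum_{j\ge1}\pi_j\Delta_j$.
By~\eqref{eq:labelcost}, the average floor is at most $\psi+2\eta u+C_2/d$. Excess
risk is nonnegative at every time and $\theta\le\theta_0$, so
\begin{equation}\label{eq:lb1}
 \theta_0\,\mathsf R^*_{N,\delta}(P)\ge(c_2\delta^3-2\eta)u-C_2/d .
\end{equation}

\subsection{Estimating the Floor}

Identify type $n$ with the number $1/n\in\{0,1,1/2,\dots,1/k\}$. The divided
difference on these $k+1$ points has nonzero weight at each point and annihilates
polynomials of degree less than $k$. Normalize its positive and negative parts.
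This gives two type distributions $\Pi_0,\Pi_1$ that agree on all polynomials in
$1/n$ of degree less than $k$, with $\Pi_0(\infty)=0$ and
$\Pi_1(\infty)=\kappa>0$. The number $\kappa$ depends only on $k$.

Suppose a label $j\ge1$ occurs $l\le k$ times in the sample. The probability that
its pool indices form a specified partition into $i$ blocks is
$n(n-1)\cdots(n-i+1)/n^l$. This is a polynomial in $1/n$ of degree less than $k$, and
its value at $0$ is the correct probability for type $\infty$. Given the partition,
the blocks carry independent Gaussian vectors. The samples therefore have the same
conditional law under $\Pi_0$ and $\Pi_1$ unless some label $j\ge1$ occurs more than
$k$ times. For $N\le\frac12K^{k/(k+1)}$, the total variation distance between the
two sample laws is at most
\[
 \sum_{j\ge1}(N\pi_j)^{k+1}\le N^{k+1}K^{-k}\le1/4 .
\]

Put $\psi_0=\psi$ and $\psi_1=\psi+\kappa\sum_{j\ge1}\pi_j\Delta_j$. The sum
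in~\eqref{eq:psi} has variance at most $C_2/K$. With~\eqref{eq:labelcost}, this
gives
\[
 \E_{\Pi_i}|\Psi(Q_\Xi)-\psi_i|\le2\eta u+C_2/d+C_2/\sqrt K\qquad(i=0,1).
\]
By the total variation bound, every statistic $\widehat\Psi$ satisfies
$\max_i\E_{\Pi_i}|\widehat\Psi-\psi_i|\ge\frac38(\psi_1-\psi_0)$. Given an estimator
$\widehat{\mathcal A}$, take
$\widehat\Psi=d^{-1}\int\theta_t\widehat{\mathcal A}(t)\,dt$, where the integral is over
the times with $\theta_t\in[\theta_-,\theta_0]$. Then
$\E|\widehat\Psi-\Psi(Q)|\le\theta_0\,\mathsf E(\widehat{\mathcal A},Q)$. Combining these
bounds with~\eqref{eq:gap} gives
\begin{equation}\label{eq:lb2}
 \theta_0\,\mathsf E^*_{N,\delta}(P)\ge(c_2\delta^3-2\eta)u-C_2/d-C_2/\sqrt K .
\end{equation}
In~\eqref{eq:lb1} and~\eqref{eq:lb2}, take $\eta=c\delta^3$ with $c$ so small that
$c_2-2c\ge c\,\theta_0$. Taking the supremum over mixtures replaces $u$ by
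$\UM_P(t_0;K,c\delta^3)$. This proves Theorem~\ref{thm:lower}. \qed

\end{document}
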